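# Reinforcement Learning with Delayed, Composite, and Anonymous Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward Markov Decision Processes (MDPs) in which both consequences of an action, its reward and its successor state, are delayed, split into pieces, and mixed with the consequences of other actions. The learner is never told which action produced which reward or state, and the transition function is in general not identifiable. We determine the minimax regret of this problem, up to logarithmic factors, once the backlog $d$ of undelivered outcomes and the horizon $T$ exceed polynomial thresholds. With $S$ states, $A$ actions and diameter $D$, it is $\tilde\Theta(DS\sqrt{AT})$. If successor states arrive in one piece, it is $\tilde\Theta(S\sqrt{DAT})$. Relative to the ordinary rate $\sqrt{DSAT}$, anonymity of transitions therefore costs a factor $\sqrt S$, and compositeness costs a further $\sqrt D$. One algorithm attains both rates under adversarial delays, without knowing $D$ or $d$.

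## 1 Introduction

Reinforcement learning (RL) algorithms are usually built on records of the form (state, action, reward, next state). Such a record presumes that each outcome can be traced to its cause. An advertiser who cannot track customers sees a stream of visitors at various stages of interest, but not which advertisement moved whom to which stage. A patient's condition reflects many earlier doses together. In these examples the problem of attribution concerns the state as much as the reward.

Mondal and Aggarwal (2023) studied the reward side of this problem. Their rewards are delayed and fragmented, but every fragment is labelled with the state that generated it, and all transitions are observed. They proved regret $\tilde O(DS\sqrt{AT}+d(SA)^3)$ for a known delay parameter $d$, and left unlabelled rewards open. We remove the labels and the knowledge of $d$, and we also remove the observation of transitions.

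### 1.1 The Challenge and Our Contribution

When transitions are anonymous, estimating them can be impossible. Take three states, one action, and the cycle $1\to3\to2\to1$. Let two indistinguishable individuals start at states 1 and 2 and take turns. The learner sees $1,2,3,1,2,3,\dots$, exactly as if one individual followed the reversed cycle.

What can be learned is the set of state-action frequencies that are sustainable over long intervals. This suffices for control, and it suggests regressing the total reward of an interval on its visit counts. However, the counts are correlated with the noise, and the delay mechanism can manipulate them. Our algorithm plays near-optimal policies whose counts it can predict to small *relative* error under every delay mechanism. Its regressors are then fixed before the noise is drawn.

The resulting minimax rates, for large $T$ and up to logarithms, are as follows.

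| Transitions | Minimax regret | Source |
|---|---|---|
| Ordinary MDP | $\sqrt{DSAT}$ | Jaksch et al. (2010); Zhang and Ji (2019) |
| Delayed and anonymous | $S\sqrt{DAT}$ | Theorems 1 and 2 |
| Delayed, composite, and anonymous | $DS\sqrt{AT}$ | Theorems 1 and 2 |

Our upper bounds allow fully anonymous rewards. Our lower bounds hold even if rewards are known and immediate. Theorem 3 extends $\sqrt T$ regret to linear MDPs with anonymous transitions.

### 1.2 Relevant Literature

**Anonymous Rewards:** Bandits with aggregated delayed rewards were studied by Pike-Burke et al. (2018), Cesa-Bianchi et al. (2018) and Wang et al. (2021). We inherit their use of long blocks. Efroni et al. (2021) and Zhang et al. (2025) regress trajectory rewards on visit counts in episodic MDPs with observed transitions.

**Delay in Transitions:** With delayed observations (Chen et al., 2023), the learner eventually sees each transition. The model closest to ours is that of Liotet (2023, Chapter 7), who introduced controlled versions of the mixture transition distribution of Raftery (1985). He showed that an average-reward optimal policy of the undelayed MDP remains optimal in two such models. Bernstein and Sheldon (2016) estimate uncontrolled chains from population counts. We know of no earlier regret bound for anonymous transitions that is polynomial in the delay.

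**Techniques:** Writing a return as a constant, minus a sum of gaps, plus noise is classical (Murphy, 2003). Our exploration routine adapts optimistic elimination by Bellman residuals (Jiang et al., 2017; Du et al., 2021). We also use phased elimination (Lattimore et al., 2020), volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023), and entrywise perturbation of Markov chains (O'Cinneide, 1993). The lower bound combines the two-state construction of Jaksch et al. (2010) with multitask bandits (Cohen et al., 2017).

## 2 Problem Setting

The underlying MDP has $S\ge2$ states, $A\ge2$ actions, and a set $\mathcal Z$ of $n=SA$ state-action pairs. Its reward function $r:\mathcal Z\to[0,1]$ and transition function $p$ are unknown. We write $ph(z)=\sum_{s'}p(s'|z)h(s')$ and denote unit vectors by $\mathbf 1_s$ and $\mathbf 1_z$. Vector inequalities are entrywise.

The diameter is at most $D$: any state can be reached from any other in at most $D$ expected steps. Hence there are a gain $\rho^*\in[0,1]$ and a bias $h^*$, with $\min h^*=0$, such that the gaps
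$$\Delta(s,a)=\rho^*+h^*(s)-r(s,a)-ph^*(s,a)$$
satisfy $\min_a\Delta(s,a)=0$ for every $s$ (Puterman, 1994). Put $H=\max\{1,\max h^*\}$, so that $H\le D$.

The environment holds a hidden *backlog* of undelivered reward $u_t\ge0$ and undelivered state mass $b_t\in\mathbb R_+^S$. The initial backlog is arbitrary. Step $t$ proceeds as follows.

1. The learner sees $s_t$ and chooses $a_t$. Write $z_t=(s_t,a_t)$.
2. A reward $R_t\in[0,1]$ and a probability vector $Q_t$ over states are generated.
3. The environment releases an amount $x_t\in[0,u_t+R_t]$ and a probability vector $q_t\le b_t+Q_t$. Its rule may depend on the entire past. The backlog becomes $u_{t+1}=u_t+R_t-x_t$ and $b_{t+1}=b_t+Q_t-q_t$.
4. The learner observes only $x_t$ and a fresh sample $s_{t+1}\sim q_t$.

Let $\mathcal F_t$ contain everything, hidden or not, that precedes the choice of $a_t$.

**Assumption 1.** $\mathbb E[R_t\mid\mathcal F_t,a_t]=r(z_t)$ and $\mathbb E[Q_t\mid\mathcal F_t,a_t]=p(\cdot|z_t)$.

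**Assumption 2.** $u_t\le d$ and $\|b_t\|_1\le d$ for all $t\le T+1$.

The case $d=0$ is an ordinary MDP. We call the transitions *non-composite* if every $q_t$ is a point mass. The regret is
$$\mathrm{Reg}(T)=T\rho^*-\sum_{t=1}^TR_t .$$
Replacing $R_t$ by $x_t$ changes it by at most $d$.

For a function $h$ on states, put $\Phi_t=u_t+\langle b_t,h\rangle+h(s_t)$. The update rules give
$$x_t+\Phi_{t+1}-\Phi_t=r(z_t)+ph(z_t)-h(s_t)+\eta_t,\tag{1}$$
where
$$\eta_t=[R_t-r(z_t)]+[\langle Q_t,h\rangle-ph(z_t)]+[h(s_{t+1})-\langle q_t,h\rangle]$$
has mean zero given $\mathcal F_t$ and $a_t$. Unless stated otherwise we take $h=h^*$. Then $|\eta_t|\le3H$, and every interval $\mathcal I$ satisfies
$$\Big|\sum_{t\in\mathcal I}\big(x_t-\rho^*+\Delta(z_t)-\eta_t\big)\Big|\le2(d+1)H.\tag{2}$$
Thus $T\rho^*$ is, up to $O((d+1)H)$, the best expected reward even for an agent who knows the model and sees the backlog.

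The model includes the following examples.

* **Untracked population.** There are $d+1$ indistinguishable individuals, each following the MDP. An adversary decides who appears next. These transitions are non-composite.
* **Distributed lags.** The state is drawn as $s_{t+1}\sim\sum_{\tau\ge0}\omega_\tau p_\tau(\cdot|z_{t-\tau})$ for a lag distribution $\omega$. Here $p=\sum_\tau\omega_\tau p_\tau$, and $d$ is the mean lag.
* **Fully anonymous rewards.** Take $b_t=0$ and the reward process of Mondal and Aggarwal (2023), with delay parameter $d'$ and the labels erased. Their assumption bounds the part of a reward delayed by at least $j$ steps by $d'/(j+1)$. Hence $d=d'\ln(T+1)$ suffices.

If the bound on $u_t$ fails with probability $\delta'$, our upper bounds hold with $\delta'$ added to the failure probability. To see this, couple the environment with one that releases any excess at once. This covers geometric reward delays.

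## 3 FlowElim Algorithm

For a positive vector $w\in\mathbb R^{\mathcal Z}$, *playing $w$* means choosing action $a$ in state $s$ with probability proportional to $w(s,a)$. In the underlying MDP this policy is irreducible. Let $\mu[w]$ be its stationary distribution on $\mathcal Z$.

The algorithm takes upper bounds $D$ and $d$ as inputs. Corollary 1 removes them. For large absolute constants $C_0$ and $C_1$, set
$$\ell=C_0\ln\frac{nDT}\delta,\qquad \gamma=\frac1{64nD},\qquad \zeta=\frac{2^{-11}}{S\sqrt n},\qquad \alpha=\frac{2^{-15}\gamma\zeta}S,$$
$$T_0=\lceil C_1(d+1)S^4n^2D^4\ell^3\rceil,\qquad N_0=\Big\lceil\frac{2^{17}(d+1)D\ell}{\gamma\alpha^2}\Big\rceil,\qquad L=2S\ell,\qquad M=2n+2 .$$
Let $\epsilon_k=2^{-k}$, $N_k=2^kN_0$ and $B_k=8D\sqrt{\ell/N_k}$. Let $\Lambda$ be the least power of two that is at least $5S/\gamma$.

Let $\mathcal N$ consist of the vectors $c\in(\alpha\mathbb Z\cap[0,4/\gamma])^{\mathcal Z}$ with at most $S$ nonzero entries. Then $|\mathcal N|\le e^{S\ell}$. In phase $k$, a *block* is a run of $N_k$ steps under one policy.

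**Algorithm 1 (FlowElim).**

*Initial exploration.* For each $z\in\mathcal Z$, run the routine Refute of Appendix A for $T_0$ steps with the artificial reward $1(z_t=z)$. Let $w_0$ be the vector of visit frequencies over these $nT_0$ steps.

Then, for phases $k=0,1,\dots$:

1. *Probe.* Play $w_k$ for one block and record the visit frequencies $\hat\mu$. For each $z$, play $w_k$ with its $z$-th entry doubled for one block, and record $\hat\mu^z$. Define
$$\hat y(c)=\hat\mu+\sum_zc_z(\hat\mu^z-\hat\mu),\qquad \mathcal C=\{c\in\mathcal N:\hat y(c)\ge\hat\mu/256\}.$$
2. *Eliminate.* For each tolerance $\epsilon=\Lambda\epsilon_k,\ \Lambda\epsilon_k/2,\dots,\epsilon_k/4$, run the following *round*.
   * Choose $c^1,\dots,c^M\in\mathcal C$ and weights $\lambda(c)$ such that $(1,c)=\sum_j\lambda_j(c)(1,c^j)$ and $\|\lambda(c)\|_2\le1$ for all $c\in\mathcal C$.
   * In sweeps $i=1,2,\dots$, play each $\hat y(c^j)$ for one block. Let $X_{ij}$ be the average observed reward in that block.
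   * After $I$ sweeps, let $\bar X_j=\frac1I\sum_iX_{ij}$ and $\hat v=\max_j\frac1I\sum_i(X_{ij}-\bar X_j)^2$. Stop when
   $$I\ge2^{14}L\,\big(1+B_k/\epsilon+\hat v/\epsilon^2\big).\tag{3}$$
   * Put $\hat\rho(c)=\sum_j\lambda_j(c)\bar X_j$. Delete from $\mathcal C$ every $c$ with $\hat\rho(c)<\max_{\mathcal C}\hat\rho-\epsilon/4$.
3. *Recenter.* For each $z$, let $c^{(z)}\in\mathcal C$ maximize $\hat y(c)(z)$. Set
$$w_{k+1}=\Big(1-\frac{\epsilon_k}8\Big)\frac1n\sum_z\hat y(c^{(z)})+\frac{\epsilon_k}8w_0 .$$

If a step is undefined, the algorithm acts arbitrarily from then on.

The probes provide coordinates for the sustainable frequencies without estimating $p$. A deterministic policy has only $S$ nonzero coordinates, so $e^{\tilde O(S)}$ candidates suffice. Mixing in $w_0$ keeps every pair frequent enough that the release rule cannot distort the counts.

## 4 Regret Analysis

The notation $\tilde O$ hides factors polylogarithmic in the problem parameters and $1/\delta$.

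**Theorem 1.** *Let $\sigma=H$ in general, and $\sigma=\sqrt H$ if the transitions are non-composite. Under Assumptions 1 and 2, with probability at least $1-\delta$, FlowElim satisfies*
$$\mathrm{Reg}(T)=\tilde O\big(\sigma S\sqrt{AT}+(d+1)D^7S^{12}A^6\big).$$

The algorithm does not use $\sigma$, and its inputs $D,d$ affect the leading term only through logarithms. Generous guesses are therefore enough.

**Corollary 1.** *Given only $S,A,T,\delta$, one can achieve $\mathrm{Reg}(T)\le\tilde O(\sigma S\sqrt{AT})+\mathrm{poly}(S,A,D,d)$ with probability at least $1-\delta$.*

*Proof.* Set both inputs to $\max\{1,(\sqrt T/(S^{12}A^6))^{1/8}\}$. If $\sqrt T\ge(D+d)^8S^{12}A^6$, they are valid bounds and the additive term is $\tilde O(\sqrt T)$. Otherwise use $\mathrm{Reg}(T)\le T$. ∎

Both leading terms are optimal.

**Theorem 2.** *Let $S\ge4$ be even, $A\ge4$, $D\ge4\log_2S$ and $d\ge S^2D^2$. Let $T$ exceed a fixed polynomial in $S,A,D$. Every algorithm has expected regret $\Omega(DS\sqrt{AT})$ on some instance, and $\Omega(S\sqrt{DAT})$ on some instance with non-composite transitions. In these instances the rewards are known and immediate, and the release rule is known.*

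Used alone, the exploration routine has a much smaller additive term. It also applies to large state spaces.

**Theorem 3.** *Under Assumptions 1 and 2, each of the following holds for Refute with probability at least $1-\delta$.*

*(a) Given $D$ and $d$, its regret is $O\big(\ln^{3/2}(nDT/\delta)\,[DSA\sqrt T+(d+1)D(SA)^{3/2}]\big)$.*

*(b) Let the state space be countable, with known features $\phi(z)\in\mathbb R^n$ and $\|\phi\|_2\le1$. Suppose $r=\langle\phi,w_r\rangle$ and $ph=\langle\phi,w_h\rangle$ for all bounded $h$, where $\|w_r\|_2\le W$ and $\|w_h\|_2\le W\|h\|_\infty$. In place of a finite diameter, suppose that a bias $0\le h^*\le H$ exists. Given $W,H\ge1$ and $d$, the regret is $\tilde O(n^{3/2}H(\sqrt T+d))$.*

The leading term in (b) equals the one that Wei et al. (2021) obtained with ordinary feedback.

### 4.1 Proof Sketch of Theorem 1

**Step 1:** By (2), sums over intervals can test a hypothesis about the gaps. Refute uses such tests to visit every pair with frequency $\Omega(1/(nD))$ (Lemma 6).

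**Step 2:** If a policy has stationary probabilities at least $\gamma'$, its visit frequencies have relative error at most $\alpha$ after $\tilde O((d+1)D/(\gamma'\alpha^2))$ steps (Lemma 5). This length is linear in $1/\gamma'$. Probing at accuracy $\epsilon_k$ therefore costs regret that does not grow with $k$.

**Step 3:** The probes represent an optimal stationary distribution with bounded, sparse coefficients (Lemma 3). Each phase thus becomes a linear bandit of dimension $n+1$ with $e^{\tilde O(S)}$ arms.

**Step 4:** A round takes $\tilde O(nS\sigma^2/\epsilon^2)$ steps, up to lower-order terms, and each step costs $O(\epsilon)$ on average (Lemma 7). This gives regret $\tilde O(\sigma\sqrt{nST})$.

### 4.2 Limitation

The results are statistical. FlowElim enumerates exponentially many candidates, and Refute solves a non-convex problem. The additive terms in Theorem 1 and Corollary 1 are large, and we have not optimized them. Theorem 2 does not determine the rate for $d<S^2D^2$, or for the subclass in which only rewards are anonymous.

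## 5 Conclusion

Regret of order $\sqrt T$ does not require attributing any reward or any state to an action. For large backlogs and horizons, losing this attribution multiplies the minimax regret by $\sqrt S$, or by $\sqrt{SD}$ if transitions are also composite. Whether these rates can be attained in polynomial time remains open.

## A The Refute Routine and Proof of Theorem 3

Let $\mathcal H$ be a bounded class of functions $g(s,a)$. The *promise* of $g$ is $\inf_s\max_ag(s,a)$.

**Algorithm 2 (Refute, with radius $\beta$).** The routine works in epochs $\mathcal I_1,\mathcal I_2,\dots$. Write $e_j(g)=\sum_{t\in\mathcal I_j}(g(z_t)-x_t)$. In epoch $k$:

1. Among the $g\in\mathcal H$ with $\sum_{j<k}e_j(g)^2\le\beta^2$, choose $g_k$ whose promise is within $1/T$ of the supremum.
2. Play greedily for $g_k$ until the running sum $e_k(g_k)$ reaches $4\beta$.

**Lemma 1.** *Suppose there are vectors $\phi(z),\theta_g\in\mathbb R^n$ with $\|\phi\|_2\le1$ and $\|\theta_g\|_2\le\bar W$, and numbers $v\ge1$ and $\omega$, such that*
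$$\Big(\sum_{t\in\mathcal I}\big[g(z_t)-\langle\phi(z_t),\theta_g\rangle-x_t\big]\Big)^2\le v|\mathcal I|+\omega^2\tag{4}$$
*for all $g\in\mathcal H$ and all intervals $\mathcal I\subseteq[1,T]$. Suppose some $g^*\in\mathcal H$ has promise $\rho^*$ and $\theta_{g^*}=0$. Set $m=\lfloor n\log_2(1+\bar W^2T^2)\rfloor+1$ and $\beta^2=vT+m\omega^2$. Then $T\rho^*-\sum_{t\le T}x_t\le6m\beta$.*

*Proof.* Let $\psi_j=\sum_{t\in\mathcal I_j}\phi(z_t)$ and $V_k=\bar W^{-2}\mathrm{Id}+\sum_{j<k}\psi_j\psi_j^\top$. Fix $k\le m$. By (4), $g^*$ is feasible in epoch $k$.

Put $\theta=\theta_{g_k}$. Feasibility of $g_k$ and (4) give $\sum_{j<k}\langle\psi_j,\theta\rangle^2\le4\beta^2$, so $\theta^\top V_k\theta\le5\beta^2$. If epoch $k$ is completed, then $\langle\psi_k,\theta\rangle\ge3\beta$. Cauchy–Schwarz gives $\psi_k^\top V_k^{-1}\psi_k\ge9/5$, and hence $\det V_{k+1}\ge2\det V_k$.

Since $\det V_{k+1}/\det V_1\le(1+\bar W^2T^2)^n<2^m$, at most $m$ epochs begin. In each of them $g_k(z_t)\ge\rho^*-1/T$. Treating the last step separately, the sum of $\rho^*-1/T-x_t$ over an epoch is at most $4\beta+1$. Summing over epochs proves the lemma. ∎

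*Proof of Theorem 3(a).* Take $\mathcal H=[-2D,2D]^{\mathcal Z}$, $g^*=\rho^*-\Delta$, $\phi(z)=\mathbf 1_z$ and $\theta_g=g-g^*$. By (2), Azuma's inequality and a union bound over intervals, (4) holds with $v=O(D^2\ln(2T/\delta))$ and $\omega=O((d+1)D)$. Apply Lemma 1 with $\bar W=4D\sqrt n$. ∎

*Proof of Theorem 3(b).* Consider the pairs $(w,\rho)$ with $\|w\|_2\le2WH$ and $\rho\in[0,1]$ for which $h(s)=\max_a\langle\phi(s,a),w\rangle-\rho$ takes values in $[0,H]$. Put
$$g(s,a)=\langle\phi(s,a),w\rangle-h(s),\qquad \theta_g=w-w_r-w_h .$$
Then $g$ has promise $\rho$, $\|\theta_g\|_2\le4WH$, and $g-\langle\phi,\theta_g\rangle=r+ph-h$. The pair $(w_r+w_{h^*},\rho^*)$ gives $h=h^*$ and $\theta_g=0$.

Apply (1) and Azuma's inequality on a $1/T$-net of these pairs, which has size $O(WHT)^{n+1}$. Moving to the nearest net point changes the sum in (4) by at most 4. Hence (4) holds with $v=\tilde O(nH^2)$ and $\omega=O((d+1)H)$, and Lemma 1 applies. ∎

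## B Proof of Theorem 1

### B.1 Flows

For $y\in\mathbb R^{\mathcal Z}$, define
$$\mathrm{def}(y)(s)=\sum_zy(z)p(s|z)-\sum_ay(s,a),\qquad \mathrm{gap}(y)=\langle y,\Delta\rangle .$$
We call $y$ a *flow* if $\mathrm{def}(y)=0$, and a *unit flow* if its entries also sum to one. A unit flow has $\mathrm{gap}(y)=\rho^*-\langle y,r\rangle$, which lies in $[0,1]$ when $y\ge0$. A positive unit flow satisfies $\mu[y]=y$. We write $y\approx_\kappa y'$ if $e^{-\kappa}y'\le y\le e^\kappa y'$.

**Lemma 2.** *(a) If $\kappa\ge0$ and $pf(s,a)\le f(s)+\kappa$ for all $(s,a)$, then $\max f-\min f\le\kappa D$.*

*(b) For every $w$ there is a flow $y\ge w$ with $\|y-w\|_1\le D\|\mathrm{def}(w)\|_1$.*

*Proof.* Let $o\ge0$ be the expected visit counts on a fastest route from $s$ to $s'$. Then $\|o\|_1\le D$ and $\mathrm{def}(o)=\mathbf 1_{s'}-\mathbf 1_s$. For (a), we have $f(s')-f(s)=\langle o,pf-f\rangle\le\kappa D$. For (b), the entries of $-\mathrm{def}(w)$ sum to zero. It is therefore a nonnegative combination of vectors $\mathbf 1_{s'}-\mathbf 1_s$ with total weight at most $\|\mathrm{def}(w)\|_1$. Add the corresponding routes to $w$. ∎

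**Lemma 3.** *Let $w>0$, $\mu=\mu[w]$ and $\mu^z=\mu[w+w(z)\mathbf 1_z]$.*

*(a) If $w'\approx_\kappa w$, then $\mu[w']\approx_{2S\kappa}\mu$. Also $\mu/2\le\mu^z\le2\mu$.*

*(b) Every unit flow $y$ equals $\mu+\sum_zc_z(\mu^z-\mu)$, where $c_z=2y(z)/\mu^z(z)$.*

*Proof.* By the Markov chain tree theorem, $\mu[w](s,a)$ is proportional to
$$w(s,a)\sum_{\text{spanning trees directed to }s}\ \prod_{s'\ne s}\ \sum_{a'}w(s',a')\,p(\mathrm{parent}(s')\mid s',a').$$
Every monomial has a nonnegative coefficient and contains exactly one variable from each state. Replacing $w$ by $w'$ scales each monomial by a factor in $[e^{-S\kappa},e^{S\kappa}]$. Doubling one variable scales each by 1 or 2. Normalizing gives (a).

Call a vector *$w$-proportional* if its restriction to each state $s$ is a multiple of $w(s,\cdot)$. Each $\mu^z-\frac12\mu^z(z)\mathbf 1_z$ is $w$-proportional. Hence so is the flow
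$$y-\sum_zc_z\mu^z=-\sum_zc_z\big(\mu^z-\tfrac12\mu^z(z)\mathbf 1_z\big).$$
By irreducibility, a $w$-proportional flow is a multiple of $\mu$. Comparing total masses gives (b). ∎

**Lemma 4.** *If $\mathcal C$ is nonempty, the points $c^j$ and weights $\lambda(c)$ required in a round exist.*

*Proof.* Write $\psi(c)=(1,c)$ and work in the span of these vectors. Choose $c^1,\dots,c^M$, with repetition allowed, to maximize the determinant of $V=\sum_j\psi(c^j)\psi(c^j)^\top$.

Adding a point $c$ multiplies the determinant by $1+\tau$, where $\tau=\psi(c)^\top V^{-1}\psi(c)$. The resulting $M+1$ leverage scores sum to at most $n+1$, so some point can be removed while keeping at least half the determinant. Maximality gives $\tau\le1$. Take $\lambda_j(c)=\psi(c^j)^\top V^{-1}\psi(c)$, for which $\|\lambda(c)\|_2^2=\tau$. ∎

The next lemma is proved in Appendix C.

**Lemma 5.** *Suppose $\mu[w]\ge\gamma'$ and $w$ is played from a stopping time for $N\ge108(d+1)D\ell/(\gamma'\alpha^2)$ steps. With conditional probability at least $1-4ne^{-\ell}$, the visit frequencies are $\approx_\alpha\mu[w]$.*

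We also use Freedman's (1975) inequality. For a martingale with increments bounded by $b$, the probability that its predictable variance is at most $v$ while its absolute value exceeds $\sqrt{2v\ell}+b\ell$ is at most $2e^{-\ell}$.

We may assume $nT_0\le T$, since otherwise the theorem is trivial. For the analysis, we complete the block containing time $T$, releasing new outcomes immediately and in one piece after that time. The proof uses $O(nT^2)$ concentration statements. Each fails with probability $O(e^{-\ell})$ while the earlier ones hold. For large $C_0$ they hold together with probability at least $1-\delta$, and we work on that event.

### B.2 Initial exploration

**Lemma 6.** *There is a unit flow $y_0\ge8\gamma$ with $y_0\approx_\zeta w_0$.*

*Proof.* Let $\rho$ and $h$ be the gain and bias for the reward $1(z_t=z)$, where $z=(s,a)$. By Lemma 2(a), $h$ has range at most $\rho D$. Therefore $\rho\ge1+ph(z)-h(s)\ge1-\rho D$, so $\rho\ge1/(2D)$.

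Apply Theorem 3(a) with failure probability $e^{-\ell}$. For large $C_1$, the run for $z$ has regret at most $T_0/(4D)$, so it visits $z$ at least $T_0/(4D)$ times. Hence $w_0\ge16\gamma$.

Next apply (1) with zero rewards and $h=\mathbf 1_s$, for each $s$. Azuma's inequality gives
$$\|\mathrm{def}(w_0)\|_1\le S\Big(2\sqrt{\frac{2\ell}{nT_0}}+\frac{d+1}{nT_0}\Big)\le\frac{16\gamma\zeta}D .$$
Lemma 2(b) gives a flow between $w_0$ and $(1+\zeta)w_0$. Normalize it to obtain $y_0$. ∎

### B.3 Analysis of one phase

Fix a deterministic policy that uses only zero-gap actions, and let $\mu^*$ be one of its stationary distributions on $\mathcal Z$. This is a unit flow with zero gap and at most $S$ nonzero entries. We prove by induction that $\mu=\mu[w_k]$ satisfies
$$\mu\ge\gamma\mu^*,\qquad \mu\ge\gamma\epsilon_k,\qquad \mathrm{gap}(\mu)\le\epsilon_k.\tag{5}$$
For $k=0$ this follows from Lemmas 3(a) and 6. Assume it for $k$.

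**The candidates.** Define the unit flows $y(c)=\mu+\sum_zc_z(\mu^z-\mu)$. Their values $\rho(c)=\langle y(c),r\rangle$ are linear in $(1,c)$.

Lemma 5 gives $\hat\mu\approx_\alpha\mu$ and $\hat\mu^z\approx_\alpha\mu^z$. Since $\|c\|_1\le4S/\gamma$ on $\mathcal N$,
$$|\hat y(c)-y(c)|\le(2+6\|c\|_1)\alpha\mu\le2^{-10}\zeta\mu .\tag{6}$$
Every $c\in\mathcal C$ has $\hat y(c)\ge\mu/512$. Thus $y(c)$ is positive and $\hat y(c)\approx_\zeta y(c)$. Lemma 3(a) gives $\mu[\hat y(c)]\approx_{2S\zeta}y(c)$, and in particular $\mu[\hat y(c)]\ge2^{-10}\gamma\epsilon_k$. Lemma 5 therefore applies to every block of the phase, and
$$\text{a block that plays }\hat y(c)\text{ has visit frequencies}\approx_{3S\zeta}y(c).\tag{7}$$
Moreover $y(c)\le(1+\|c\|_1)\mu$, so all candidates have $\mathrm{gap}(y(c))\le\Lambda\epsilon_k$.

**A good candidate.** By Lemma 3 and (5), the coefficients of $\mu^*$ lie in $[0,4/\gamma]$, and at most $S$ of them are nonzero. Multiply them by $63/64$ and round down to obtain $c^*\in\mathcal N$. Then
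$$\big|y(c^*)-\tfrac{63}{64}\mu^*-\tfrac1{64}\mu\big|\le S\alpha\mu .$$
With (6), this gives $\hat y(c^*)\ge\mu/128$, so $c^*$ is initially in $\mathcal C$. It also gives
$$y(c^*)\ge\tfrac{63}{64}\mu^*,\qquad \mathrm{gap}(y(c^*))\le\epsilon_k/32.\tag{8}$$

**The noise.** In every block,
$$\sum_t\mathrm{Var}(\eta_t\mid\mathcal F_t,a_t)\le17\sigma^2N_k.\tag{9}$$
For $\sigma=H$ this follows from $|\eta_t|\le3H$. For non-composite transitions, the last bracket of $\eta_t$ vanishes. By Jensen's inequality, the conditional variance is then at most $1+2\mathrm{Var}_{p(\cdot|z_t)}(h^*)$. Every nonnegative unit flow $y$ satisfies
$$\sum_zy(z)\mathrm{Var}_{p(\cdot|z)}(h^*)=\sum_{s,a}y(s,a)\big[h^*(s)^2-(ph^*(s,a))^2\big]\le2H\sum_zy(z)(1+\Delta(z))\le4H .$$
The visit frequencies of a block are at most twice such a flow, which proves (9).

**Lemma 7.** *Suppose $\mathrm{gap}(y(c))\le\epsilon$ for all $c\in\mathcal C$ at the start of a round with tolerance $\epsilon$. Then:*

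*(a) each block of the round has $\sum_t\Delta(z_t)\le2\epsilon N_k$;*

*(b) the round lasts $\tilde O\big(nS(D^2N_k+\sigma^2/\epsilon^2)\big)$ steps;*

*(c) if the round is completed, $|\hat\rho(c)-\rho(c)|\le\epsilon/16$ for all $c\in\mathcal C$.*

*Proof.* Part (a) follows from (7) and $\Delta\ge0$. Let $\xi_{ij}$ be the average of $\eta_t$ over block $(i,j)$. By (2) and (7),
$$|X_{ij}-\rho(c^j)-\xi_{ij}|\le6S\zeta\epsilon+\frac{2(d+1)D}{N_k}\le\frac\epsilon{64\sqrt M}=:\bar\beta.\tag{10}$$

For (b), Freedman's inequality, (9) and $N_k\ge D\ell$ give $\xi_{ij}^2=O(\sigma^2\ell/N_k)$. Hence $\hat v=O(\sigma^2\ell/N_k+\epsilon^2)$ after every sweep. Substitute this into (3), multiply by the sweep length $MN_k$, and use $N_kB_k/\epsilon\le4\sqrt\ell\,(D^2N_k+\epsilon^{-2})$.

For (c), stop the partial sums of $\eta_t$ within a block when their absolute value first exceeds $3D\sqrt{2N_k\ell}$. The resulting block averages $\tilde\xi_{ij}$ are martingale differences bounded by $B_k$. By the maximal form of Azuma's inequality, $\tilde\xi_{ij}=\xi_{ij}$ on our event.

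Fix $I\ge2^{14}LB_k/\epsilon$ and put $\kappa=64L/(I\epsilon)$, so that $\kappa B_k\le2^{-8}$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, the products of the factors
$$\exp\big(\pm\kappa\lambda_j(c)\tilde\xi_{ij}-\kappa^2\lambda_j(c)^2\tilde\xi_{ij}^2\big),$$
taken in time order with a fixed sign, are supermartingales. Apply Markov's inequality at level $e^L$, with a union bound over $\mathcal C$ and over $I$. With $\bar\xi_j=\frac1I\sum_i\xi_{ij}$, we obtain
$$\Big|\sum_j\lambda_j(c)\bar\xi_j\Big|\le\frac\epsilon{64}+\kappa\max_j\frac1I\sum_i\xi_{ij}^2 .\tag{11}$$

Azuma's inequality gives $\bar\xi_j^2\le B_k^2/I$. By (10),
$$\frac1I\sum_i\xi_{ij}^2\le2\hat v+2\bar\beta^2+B_k^2/I .$$
When (3) holds, $\kappa\hat v\le2^{-8}\epsilon$, $\kappa\epsilon\le2^{-8}$ and $B_k/I\le2^{-14}\epsilon$. So the last term of (11) is at most $\epsilon/64$. The errors in (10) contribute at most $\|\lambda(c)\|_1\bar\beta\le\epsilon/64$. Since $\rho(c)=\sum_j\lambda_j(c)\rho(c^j)$, part (c) follows. ∎

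**Elimination.** Every tolerance is at least $\epsilon_k/4$, so $\mathrm{gap}(y(c^*))\le\epsilon/8$ by (8). All candidates have nonnegative gap. Lemma 7(c) gives
$$\hat\rho(c^*)\ge\rho^*-3\epsilon/16,\qquad \max_{\mathcal C}\hat\rho\le\rho^*+\epsilon/16 .$$
Hence $c^*$ survives. Every survivor has $\rho(c)\ge\hat\rho(c^*)-\epsilon/4-\epsilon/16\ge\rho^*-\epsilon/2$. The hypothesis of Lemma 7 thus passes from each round to the next, and the final survivors have gap at most $\epsilon_k/8$.

**Recentering.** The vector
$$\bar y=\Big(1-\frac{\epsilon_k}8\Big)\frac1n\sum_zy(c^{(z)})+\frac{\epsilon_k}8y_0$$
is a positive unit flow with $\bar y\approx_\zeta w_{k+1}$. It has $\mathrm{gap}(\bar y)\le\epsilon_k/4$ and $\bar y\ge\gamma\epsilon_k$. Since $y(c^{(z)})(z)\ge e^{-2\zeta}y(c^*)(z)$, (8) also gives $\bar y\ge\mu^*/(2n)$. By Lemma 3(a), $\bar y/2\le\mu[w_{k+1}]\le2\bar y$. This proves (5) for $k+1$.

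### B.4 Summing the regret

Let $T'$ be the end of the block containing $T$. Since block lengths double between phases, $T'\le3T+N_0$. There are $O(\log T)$ phases, each with $O(\log\Lambda)$ rounds.

The probes of a phase contribute at most $4(n+1)N_k\epsilon_k=4(n+1)N_0$ to $\sum_t\Delta(z_t)$. If a round occupies $\tau$ steps up to time $T'$, Lemma 7(a) and (b) bound its contribution by
$$2\epsilon\tau=\tilde O\big(nSD^2N_k\epsilon+\sigma\sqrt{nS\tau}\big)=\tilde O\big(nSD^2\Lambda N_0+\sigma\sqrt{nST'}\big).$$
By (9) and Freedman's inequality, $|\sum_{nT_0<t\le T}\eta_t|=\tilde O(\sigma\sqrt{T'}+H)$. Finally, (2) gives
$$\mathrm{Reg}(T)\le nT_0+\sum_{nT_0<t\le T}(\Delta(z_t)-\eta_t)+3(d+1)H .$$
We have $\Lambda=O(SnD)$ and $N_0=\tilde O((d+1)S^4n^4D^4)$. The total is therefore $\tilde O(\sigma\sqrt{nST}+(d+1)S^6n^6D^7)$, as claimed. ∎

## C Proof of Lemma 5

We first prove a concentration inequality. Let $U_t,V_t,\Psi_t\in[0,G]$, where $\Psi_t$ is $\mathcal F_t$-measurable and $U_t,V_t$ are $\mathcal F_{t+1}$-measurable. Suppose
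$$\mathbb E[U_t-V_t+\Psi_{t+1}-\Psi_t\mid\mathcal F_t]=0 .$$
We claim that for $\kappa\in(0,1]$, with probability at least $1-2e^{-\ell}$,
$$\sum_{t\le N}U_t\le(1+\kappa)\sum_{t\le N}V_t+6G\ell/\kappa.\tag{12}$$

Put $K=G+3G/\kappa$. The inequality $\ln(x/y)\ge(x-y)/x$ gives
$$\ln\frac{K+\Psi_{t+1}+U_t-V_t}{K+\Psi_{t+1}}\ge\frac{U_t}{K+2G}-\frac{V_t}{K-G}.$$
It follows that
$$(K+\Psi_t)\exp\sum_{i<t}\Big(\frac{U_i}{K+2G}-\frac{V_i}{K-G}\Big)$$
is a supermartingale. By Markov's inequality, the exponent at $t=N+1$ exceeds $\ell$ with probability at most $2e^{-\ell}$. Since $(K+2G)/(K-G)=1+\kappa$ and $K+2G\le6G/\kappa$, this proves (12).

Now let $\pi$ be the policy of $w$, let $\mu=\mu[w]$, and fix a pair $z$. In the underlying MDP under $\pi$, let $f(s)$ be the expected first index $t\ge1$ with $z_t=z$, given $s_1=s$.

By Kac's formula, the mean return time to any pair $z'$ is $1/\mu(z')$. In particular $pf(z)=1/\mu(z)$. After any pair $(s,a)$, the chain returns to state $s$ within $1/\gamma'$ expected steps, so $pf(s,a)\le f(s)+1/\gamma'$. Lemma 2(a) and $\min f\le pf(z)$ then give $0\le f\le2D/\gamma'$.

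Conditioning on the first step gives
$$f(s)=1+\sum_a\pi(a|s)\Big(pf(s,a)-\frac{1((s,a)=z)}{\mu(z)}\Big).$$
In the actual environment, put $\Psi_t=\langle b_t,f\rangle+f(s_t)$ and $G=2(d+1)D/\gamma'$. By (1) with zero rewards, the hypothesis of (12) holds for $U_t=1$ and $V_t=1(z_t=z)/\mu(z)$. It also holds with $U$ and $V$ exchanged and $\Psi$ replaced by $G-\Psi$.

Take $\kappa=\alpha/3$, so that $6G\ell/\kappa\le\kappa N$. The two inequalities give
$$e^{-\alpha}\le\frac{1-\kappa}{1+\kappa}\le\frac1N\sum_tV_t\le1+2\kappa\le e^\alpha .$$
A union bound over $z$ completes the proof. ∎

## D Proof of Theorem 2

Let $K=S/2$, $A'=A-2$, $\nu=2/D$ and $m=\lceil S^2D^2\rceil$. In this appendix $\sigma=D$ for the first claim and $\sigma=\sqrt D$ for the second. Put
$$\epsilon=c_0(\sigma/D)K\sqrt{A'/T}$$
for a small absolute constant $c_0$. We must prove a lower bound of $\Omega(T\epsilon D)$. Below, "poly" denotes a fixed polynomial in $S,A,D$. We take $T$ large enough that $m\epsilon D\le1/4$, which also gives $\epsilon\le\nu/4$.

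### D.1 The instances

A state is a pair $(i,f)$ of a context $i\in\{0,\dots,K-1\}$ and a flag $f\in\{0,1\}$. The actions are the *arms* $1,\dots,A'$ and two *moves*. An instance is indexed by $v\in\{0,\dots,A'\}^K$.

* An arm draws the next context uniformly. The moves lead to contexts $2i$ and $2i+1$ modulo $K$.
* Independently, the next flag is 1 with probability $\nu+(1-2\nu)f+\epsilon\,1(a=v_i)$. If $v_i=0$, no action receives the extra $\epsilon$.
* The reward is $(f+1(a\text{ is an arm}))/2$, delivered immediately.

Any context can be reached in exactly $l=\lceil\log_2K\rceil$ moves. After these moves the flag has any prescribed value with probability at least $(1-(1-2\nu)^l)/2\ge\nu l/(1+2\nu l)$. Repeating until success shows that the diameter is at most $1/\nu+2l\le D$.

Time is divided into *generations* of $m$ steps. The states of the first generation are independent and uniform. Each later generation is produced from the preceding one by one of two rules.

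* **Resampling** ($\sigma=D$). Its states are drawn independently from $\frac1m\sum_tp(\cdot|z_t)$.
* **Shuffling** ($\sigma=\sqrt D$). One successor is drawn from each $p(\cdot|z_t)$, and the successors are presented in uniformly random order.

Both rules satisfy Assumptions 1 and 2 with $\|b_t\|_1=m-1\le d$. Shuffling is non-composite.

For $h(i,f)=f/(4\nu)$, direct calculation gives
$$r+ph-h=\tfrac14+\tfrac12\,1(a\text{ is an arm})+\tfrac{\epsilon D}8\,1(a=v_i).\tag{13}$$
In particular $\rho^*\ge3/4$. We may assume that the expected regret is at most $T\epsilon D$ on every instance, since otherwise we are done. By (1) and (13), the number $J$ of moves then satisfies $\mathbb EJ\le\mathrm{poly}\cdot\sqrt T$ on every instance.

### D.2 Information per generation

Let $F_g$ be the fraction of flags equal to 1 in generation $g$. Under both rules,
$$F_{g+1}-\tfrac12=(1-2\nu)(F_g-\tfrac12)+\epsilon\theta_g+\xi_g,$$
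where $\theta_g\in[0,1]$ and the $\xi_g$ are martingale differences with variance at most $1/(4m)$. Unrolling, $F_g-\frac12$ is the sum of a term in $[0,1/8]$ and a centered term with variance at most $1/(8m\nu)$. Chebyshev's inequality gives $\Pr(F_g\notin[\frac14,\frac34])\le4D/m$.

Call a generation *regular* if $F_g\in[\frac14,\frac34]$ and neither it nor its predecessor contains a move. Among the at most $T/m$ generations completed before time $T$, the expected number of irregular ones is at most $2\mathbb EJ+4DT/m^2$.

Fix a context $i$ and the other entries of $v$. Let $P_a$ be the law of the observations when $v_i=a$. Consider one generation, and let $N_a$ count the plays of arm $a$ in context $i$ during it. Let $\mathrm{KL}_a$ be the divergence between the conditional laws of the next generation under $P_0$ and $P_a$.

*Any generation.* Each such play changes one successor law by divergence at most $2D\epsilon^2$. Joint convexity (for resampling) or data processing (for shuffling) gives $\sum_a\mathrm{KL}_a\le2D\epsilon^2m$.

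*Regular generation, resampling.* The new contexts are uniform and independent of the flags. The two flag probabilities lie in $[\frac14,\frac34]$ and differ by $\epsilon N_a/m$. Hence $\mathrm{KL}_a\le6\epsilon^2N_a^2/m$.

*Regular generation, shuffling.* Split the steps into two groups by their flag. The next generation can be simulated from the number of flag changes in each group. A group has size $m'\ge m/4$, and its change probabilities are $\nu+\epsilon\chi_t$ with $\chi_t\in\{0,\pm1\}$.

Let $Y_t$ be independent Bernoulli($\nu$) variables, and let $Z_t=(Y_t-\nu)/(\nu(1-\nu))$ have average $\bar Z$. Then $|Z_t|\le D$ and $\mathbb EZ_t^2\le D$. By exchangeability, the density of the number of changes relative to Binomial($m',\nu$) is
$$\mathbb E\Big[\prod_t(1+\epsilon\chi_tZ_t)\,\Big|\,\sum_tY_t\Big]=1+\epsilon\bar Z\sum_t\chi_t+O((m\epsilon D)^2).$$
This density is at least $1/2$. Between $P_0$ and $P_a$ the sum $\sum_t\chi_t$ changes by at most $N_a$, and $\mathbb E\bar Z^2\le D/m'$. Bounding the KL divergence by the $\chi^2$ divergence and adding the two groups gives
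$$\mathrm{KL}_a\le32D\epsilon^2N_a^2/m+O((m\epsilon D)^4).$$

### D.3 Concluding the lower bound

If a generation's predecessor has no move, its contexts are independent and uniform. The conditional expectation of $\sum_aN_a^2$ is then at most $2m^2/K^2$. The chain rule and the bounds above give
$$\sum_{a=1}^{A'}\mathrm{KL}(P_0\|P_a)\le O\Big(\frac{D^2\epsilon^2T}{\sigma^2K^2}+AT(m\epsilon D)^4\Big)+2D\epsilon^2m\Big(2\mathbb E_0J+\frac{4DT}{m^2}\Big)\le O(c_0^2A')+\frac{\mathrm{poly}}{\sqrt T}.$$
For small $c_0$ and large $T$, this is at most $A'/32$. By Pinsker's and Jensen's inequalities, the total variation distance between $P_0$ and $P_a$ is at most $1/8$ on average over $a$.

The contexts can be coupled to an independent uniform sequence from which they differ in at most $mJ$ places. For large $T$, Chebyshev's and Markov's inequalities therefore show that, with $P_0$-probability at least $3/4$, context $i$ is visited at least $T/(2K)$ times.

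Let $E_a$ be the event that this happens and that arm $a$ is used in at most half of those visits. At most one arm can be used in more than half, so $\frac1{A'}\sum_aP_0(E_a)\ge3/8$. It follows that $\frac1{A'}\sum_aP_a(E_a)\ge1/4$.

Now draw $v$ uniformly from $\{1,\dots,A'\}^K$. In each context $i$, the expected number of actions other than $v_i$ is at least $T/(16K)$. By (13), each such action has gap at least $\epsilon D/8$. Summing over contexts and applying (1), we obtain
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{T\epsilon D}{128}-mD=\Omega(\sigma S\sqrt{AT}).$$
Some instance $v$ attains at least this average. ∎
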